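\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\Hi}{\mathcal H}
\newcommand{\Fo}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fs}{\mathfrak s}
\newcommand{\om}{\omega}
\newcommand{\Hf}{H_{\mathrm f}}
\newcommand{\Ha}{H_{\mathrm{at}}}
\newcommand{\dG}{\mathrm d\Gamma}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

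\title{Controllability of spin-boson systems\\ with a continuum of modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an atom with $d\ge2$ levels, linearly coupled to a quantized bosonic field whose spectral measure is arbitrary up to two moment conditions. The control acts on the field alone, through a linear and a quadratic term in the one field coordinate that the atom sees. Its amplitude and duration are unrestricted. We prove that the system is approximately controllable on its whole state space, Fock space included, if and only if the atom is irreducible and the spectral density $J$ satisfies
$\int_0^\infty(1+\om^2)^{-1}\log J(\om)\,d\om=-\infty$.
In particular, the standard Ohmic spin-boson model with exponential cutoff and nonzero tunnelling is approximately controllable at every nonzero coupling, and one scalar control suffices if the spin is biased. With the linear term alone, controllability fails as soon as $J$ has a positive lower bound on some interval. For the linearly driven Jaynes--Cummings coupling we find the exact condition, which holds for every singular spectral measure.
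\end{abstract}

\section{Introduction and presentation of the models}

\subsection{The spin-boson model with an arbitrary field}

In the Hilbert space $\Hi=\Fo(\fh)\otimes\C^d$, $d\ge2$, we study the Hamiltonian
\begin{equation}\label{SB}
H_{\mathrm{SB}}=\Hf+\Ha+X\otimes D,\qquad \Hf=\dG(\om),\quad X=\phi(1).
\end{equation}
Here $\Ha$ and $D$ are Hermitian matrices, $\fh=L^2(\mu)$ for a nonzero positive measure $\mu$ on $(0,\infty)$, and $\Fo(\fh)$ is the bosonic Fock space. We write $\om$ both for the variable and for multiplication by it, and we often omit tensor signs. Scalar products are antilinear on the left. The fields $\phi(k)=(a(k)+a^\dag(k))/\sqrt2$ and the Weyl operators $W(k)=e^{i\phi(k)}$ satisfy
\begin{equation}\label{weyl}
W(k)W(l)=e^{-\frac i2\im\la k,l\ra}W(k+l),\qquad
e^{it\Hf}W(k)e^{-it\Hf}=W(e^{it\om}k).
\end{equation}

By the spectral theorem, a field with positive frequencies and one form factor takes this form once the modes that never interact are discarded. The density $J$ of the absolutely continuous part of $\mu$ is the \emph{spectral density}. The following is assumed throughout.

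\begin{assumption}\label{ass}
$\int(\om^{-1}+\om^6)\,d\mu<\infty$.
\end{assumption}

The main example is the two-level atom
\begin{equation}\label{two}
d=2,\qquad \Ha=\frac\Omega2\sigma_3+\frac\eta2\sigma_1,\qquad D=g\sigma_1,
\end{equation}
where the $\sigma_j$ are the Pauli matrices and $\eta$ is the bias. If $\mu$ is a Dirac mass and $\eta=0$, this is the Rabi model. If $d\mu=\om^se^{-\om/\om_c}d\om$ with $s>0$, it is the standard model of quantum dissipation \cite{Leggett}, called Ohmic for $s=1$.

\subsection{The Jaynes--Cummings coupling}

Dropping the counter-rotating terms from the unbiased two-level model, and rescaling $g$, gives
\begin{equation}\label{JC}
H_{\mathrm{JC}}=\Hf+\frac\Omega2\sigma_3+g\big(\phi(1)\sigma_1-\phi(i)\sigma_2\big),
\end{equation}
where $1$ and $i$ are constant functions in $L^2(\mu)$.

\subsection{Controls acting on the field}

Boscain, Mason, Panati and Sigalotti \cite{BMPS} asked whether such a system can be steered when only its bosonic part is accessible. They proved that the Rabi model with control term $uX$, $u\in[0,\delta]$, is approximately controllable for almost every $g$. Their derivation of that model from quantum electrodynamics retains a single mode of the field. We ask what happens when all modes are kept. The control term is
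\[
u_1(t)X+u_2(t)X^2,
\]
that is, a force and a parametric modulation, both applied to one collective coordinate of the field.

\subsection{Related controllability results}

For one mode, the Jaynes--Cummings model was treated by Pinna and Panati \cite{PP}, outside a countable set of couplings; see also \cite{Liang}. Several atoms, levels or cavities, with finitely many modes, are considered in \cite{KZS,HoK,HeK}. These works rest on a discrete spectrum, through the non-resonance criterion of \cite{BCCS} or through recurrence of the free motion \cite{BB}.

The closest work with infinitely many modes that we know is due to Lonigro \cite{Lon}. It concerns the sector with one excitation, in the rotating-wave approximation. Controllability is characterized there for a closed waveguide, and is shown to be lost in an infinite one because photons escape. We know of no earlier result giving controllability on the full Fock space of a field with continuous spectrum.

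Several ingredients of our proofs are borrowed. The reaction coordinate of a bath goes back to \cite{GOA}. Amplification of a Hamiltonian by squeezing is due to Arenz et al.\ \cite{Arenz}, and Beauchard and Pozzoli \cite{BP} produced dilations from a controlled quadratic potential. We also use Lie saturation \cite{Jur}, dynamical decoupling \cite{VKL}, and the usual passage through an eigenstate by time reversal, as in \cite{Ner}. Lemma~\ref{gen} is a Fock space version of an observation of Lloyd \cite{Lloyd}.

\section{Approximate controllability of the full spin-boson model}

The control system is
\begin{equation}\label{sys}
i\partial_t\psi=\big(H_{\mathrm{SB}}+u_1(t)X+u_2(t)X^2\big)\psi,\qquad u(t)\in\R^2 .
\end{equation}
For constant $u$ the Hamiltonian is essentially self-adjoint on $\dom\Hf$ (Lemma~\ref{esa}). Hence each piecewise constant $u$ on $[0,T]$ has a unitary propagator $\Upsilon^u_T$. A system is \emph{approximately controllable} if, for every unit vector $\psi$, the vectors $\Upsilon^u_T\psi$ are dense in the unit sphere as $T$ and $u$ vary. The unitary group $U(\Hi)$ always carries the strong topology.

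\begin{theorem}\label{main}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{enumerate}
\item[(a)] System \eqref{sys} is approximately controllable.
\item[(b)] The propagators of \eqref{sys} are dense in $U(\Hi)$.
\item[(c)] The matrices $\Ha$ and $D$ have no common invariant subspace other than $\{0\}$ and $\C^d$, and
\begin{equation}\label{K}
\int_0^\infty\frac{\log J(\om)}{1+\om^2}\,d\om=-\infty .
\end{equation}
\end{enumerate}
For the atom \eqref{two} with $g\Omega\eta\ne0$, the equivalence also holds with $u_1\equiv0$.
\end{theorem}

For \eqref{two}, the first condition in (c) says that $g\Omega\neq0$. There is no restriction on resonances or on the size of the coupling, and $H_{\mathrm{SB}}$ is not assumed to have any eigenvector.

Condition \eqref{K} is the Szeg\H o--Krein condition of prediction theory. It holds whenever $J$ vanishes on a set of positive measure. This covers massive fields, waveguides with a cutoff frequency or a band gap, and all singular spectra. For
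\[
J(\om)=\om^se^{-(\om/\om_c)^\beta},\qquad s,\beta>0,
\]
it holds exactly when $\beta\ge1$. The customary exponential cutoff is thus the borderline case, and it lies on the controllable side.

Our class of controls is larger than that of \cite{BMPS}. For the Ohmic model the amplitude cannot be taken arbitrarily small (Remark~\ref{small}), and the next theorem shows that the quadratic term cannot be dropped. Call $k\in\fh\setminus\{0\}$ an \emph{escaping wave} if
\[
\int_0^\infty|\la k,e^{it\om}\ra|\,dt<\infty .
\]

\begin{theorem}\label{linear}
Let Assumption~\ref{ass} hold, and consider the single control $uX$, $u\in\R$.
\begin{enumerate}
\item[(a)] If there is an escaping wave, then neither $H_{\mathrm{SB}}+uX$ nor $H_{\mathrm{JC}}+uX$ is approximately controllable.
\item[(b)] If there is none, then $H_{\mathrm{JC}}+uX$ is approximately controllable for every $g\ne0$.
\item[(c)] There is an escaping wave if $J$ has a positive lower bound on some interval. There is none if $\mu$ is singular.
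\end{enumerate}
\end{theorem}

We give no estimate of control times, and we do not decide whether (b) has an analogue for $H_{\mathrm{SB}}+uX$.

\section{A controllability criterion without recurrence}\label{abs}

Let $H(u)$ be a family of self-adjoint operators on a separable Hilbert space $\Hi$. Let $\cR_0$ be the closure in $U(\Hi)$ of its propagators with piecewise constant controls. Put $\cR=\mathbf T\cR_0$, where $\mathbf T$ is the unit circle. Both sets are closed semigroups.

A self-adjoint operator $A$ is \emph{admissible} if $e^{-itA}\in\cR$ for all $t\ge0$. It is \emph{reversible} if $A$ and $-A$ are admissible. Admissibility is preserved by
\begin{itemize}
\item positive multiples and addition of real constants;
\item essentially self-adjoint sums, by the Trotter formula;
\item limits on a common core, which are strong resolvent limits;
\item conjugation by $e^{isB}$, where $B$ is reversible.
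\end{itemize}
We apply these rules to the quadratic operators of Lemma~\ref{esa}, which form a real vector space and have a common core.

\begin{lemma}\label{phase}
If two reversible operators form a canonical pair, in Weyl form, then $\cR_0=\cR$.
\end{lemma}

\begin{proof}
The closed subsemigroup $\cR_0\cap\mathbf T$ of $\mathbf T$ is a group. If $U^{\pm1}\in\cR$, choose $z,z'\in\mathbf T$ with $zU,z'U^{-1}\in\cR_0$. Then $zz'\in\cR_0$, so $(zU)^{-1}=(zz')^{-1}z'U^{-1}\in\cR_0$. The group commutator of two such operators $U$ therefore lies in $\cR_0$. A canonical pair yields every phase in this way.
\end{proof}

With continuous spectrum we cannot wait for the drift to return, so we work in an interaction picture. Fix a self-adjoint operator $H_*$, write $\alpha_t(U)=e^{itH_*}Ue^{-itH_*}$, and set
\[
\cI=\overline{\{e^{iTH_*}R: T\ge0,\ R\in\cR\}},\qquad
\cG=\{U:\alpha_t(U)\in\cI\text{ for all }t\in\R\}.
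\]
Thus $\cG$ consists of the operations that can still be performed however late one starts.

\begin{prop}\label{crit}
\begin{enumerate}
\item[(i)] $\cG$ is a closed semigroup and $\cG\cI\subset\cI$. It contains every $\alpha$-invariant subset of $\cI$. In particular it contains $e^{isB}$ if $B$ is reversible and commutes with $H_*$.
\item[(ii)] Let $\cC$ be an antiunitary involution. Suppose that $\cG=U(\Hi)$ both for $(H(u),H_*)$ and for $(\cC H(u)\cC,\cC H_*\cC)$, and that $H_*$ has an eigenvalue of multiplicity at least $n$. Then elements of $\cR$ take any orthonormal $n$-tuple arbitrarily close to any other.
\end{enumerate}
\end{prop}

\begin{proof}
(i) For $U\in\cG$ we have $Ue^{iTH_*}R=e^{iTH_*}\alpha_{-T}(U)R$, and $e^{iTH_*}\cI R\subset\cI$. Hence $\cG\cI\subset\cI$. Since $\cG$ is closed, $\alpha$-invariant and contained in $\cI$, it is a closed semigroup. The rest follows from the definition.

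(ii) Let $(\psi_j)$ and $(\chi_j)$ be the tuples, and let $\xi_1,\dots,\xi_n$ be orthonormal with $H_*\xi_j=E\xi_j$. Given $\varepsilon>0$, there are $T$ and $R\in\cR$ with $\|e^{iTH_*}R\psi_j-\xi_j\|<\varepsilon$ for all $j$. Equivalently, $\|e^{iTE}R\psi_j-\xi_j\|<\varepsilon$.

In the same way the conjugate system provides $R'$ with $\|R'\cC\chi_j-\cC\xi_j\|<\varepsilon$. Running a control backwards shows that $\cC R'^*\cC\in\cR$. The operator $(\cC R'^*\cC)\,e^{iTE}R$ takes each $\psi_j$ to within $2\varepsilon$ of $\chi_j$.
\end{proof}

The next two lemmas hold for any closed semigroup $\cG$ of unitary operators. In the first, $\mathfrak l$ is the Lie algebra of a finite-dimensional Lie group with a strongly continuous unitary representation $\pi$. The operator $Q$ acts on another tensor factor and is self-adjoint with absolutely continuous spectrum. For a Borel map $\xi:\R\to\mathfrak l$, we denote by $e^{\xi(Q)}$ the unitary operator with fibre $\pi(\exp\xi(x))$ over $Q=x$.

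\begin{lemma}\label{current}
The set $\fg=\{\xi: e^{s\xi(Q)}\in\cG\text{ for all }s\in\R\}$, if nonempty, is a Lie algebra under pointwise operations. If $A\in\mathfrak l$ and $x^nA\in\fg$ for all $n\ge n_0$, then $fA\in\fg$ for every continuous $f:\R\to\R$.
\end{lemma}

\begin{proof}
By dominated convergence, convergence of the fibres almost everywhere implies strong convergence. So $\fg$ is closed under almost everywhere limits. The product and commutator formulas of the Lie group, applied in each fibre, show that it is closed under sums and brackets. Finally, approximate $f(x)/x^{n_0}$ by polynomials on $\{1/m\le|x|\le m\}$ and let $m\to\infty$.
\end{proof}

\begin{lemma}\label{gen}
Let $\mathfrak k\ne\{0\}$ be a separable complex Hilbert space. Let $\fs\subset\mathfrak u(d)$, $d\ge2$, be a Lie algebra that acts irreducibly and satisfies $[\fs,\fs]=\fs$. If $\cG$ contains $e^{\phi(k)\otimes A}$ for all $k\in\mathfrak k$ and $A\in\fs$, then $\cG=U(\Fo(\mathfrak k)\otimes\C^d)$.
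\end{lemma}

\begin{proof}
Let $\mathfrak b$ be the set of bounded skew-adjoint $Z$ with $e^{sZ}\in\cG$ for all real $s$. It is a real Lie algebra, closed under bounded strong limits.

Apply Lemma~\ref{current} with $Q=\phi(k)$, $k\neq0$. From $x\fs\subset\fg$ and $[\fs,\fs]=\fs$ we get $x^n\fs\subset\fg$ for all $n\geq1$. Hence $\mathfrak b$ contains $1\otimes A$, $\cos\phi(k)\otimes A$ and $\sin\phi(k)\otimes A$. The Weyl operators span an irreducible $*$-algebra. By Kaplansky's density theorem, $B\otimes A\in\mathfrak b$ for all bounded self-adjoint $B$ and all $A\in\fs$.

Let $E_{pq}$ be the matrix units of an orthonormal basis of $\Fo(\mathfrak k)$. Let $M$ be the space of matrices $A$ such that $E_{pq}\otimes A\in\mathfrak b+i\mathfrak b$ for all $p\ne q$. For distinct $p,q,r$,
\[
[E_{pr}\otimes A,E_{rq}\otimes A']=E_{pq}\otimes AA' .
\]
So $M$ is an associative algebra containing $\fs$, and by Burnside's theorem it contains all matrices. For $n\ge2$, the operators $E_{pq}\otimes A$ with $p\ne q$ and $p,q\le n$ generate $\mathfrak{sl}(nd,\C)$. Thus $\cG$ contains the corresponding groups $SU(nd)$, whose union is dense.
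\end{proof}

\section{Proof of Theorem~\ref{main}}

Clearly (b) implies (a). To show that (c) implies (b), we split off the oscillator with position $X$ (Step 1). Squeezing turns its coupling to everything else into an unbounded control (Step 2). Condition \eqref{K} ensures that this coupling reaches every remaining mode (Step 3). We then control the oscillator together with the atom (Step 4), and use this pair to control the field (Step 5). That (a) implies (c) is proved in Section~\ref{nec}.

We begin with the analytic meaning of \eqref{K}. Krein's theorem \cite{Krein}, \cite[Chapter 4]{DM} states that, for a finite positive measure $\rho$ on $\R$ whose absolutely continuous part has density $\rho'$, the functions $e^{it\om}$, $t\ge0$, span a dense subspace of $L^2(\rho)$ if and only if $\int(1+\om^2)^{-1}\log\rho'\,d\om=-\infty$.

\begin{lemma}\label{krein}
Condition \eqref{K} holds if and only if $k=0$ is the only $k\in\fh$ with $\re\la k,e^{it\om}\ra=0$ for all $t\ge0$.
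\end{lemma}

\begin{proof}
Let $\rho$ be the even extension of $\mu$, and extend $k\in\fh$ by $\tilde k(-\om)=\overline{k(\om)}$. Then $\la\tilde k,e^{it\om}\ra_\rho=2\re\la k,e^{it\om}\ra$ is real. Every element of $L^2(\rho)$ is uniquely of the form $\tilde k+i\tilde l$, and it is orthogonal to $e^{it\om}$ exactly when $\tilde k$ and $\tilde l$ both are. Now apply Krein's theorem.
\end{proof}

\subsection{Sufficiency of the conditions}

Assume (c). After rescaling $\mu$, $D$ and $u$, we may suppose that $\int\om\,d\mu=1$.

\subsubsection{Step 1: Separating the driven oscillator.}

Put
\[
v=\om^{1/2},\qquad \kappa^2=\int\om^3d\mu,\qquad r=(\om^2-\kappa^2)v,\qquad Y=\phi(\om^2-\kappa^2).
\]
Then $\|v\|=1$ and $r\perp v$. With $f_\pm=1\pm(\om^2-\kappa^2)$ we have
\[
\Hf-XY=\Hf+\tfrac14\phi(f_-)^2-\tfrac14\phi(f_+)^2 .
\]
We apply Theorem~\ref{MSU} of the Appendix to this operator. Here
\begin{equation}\label{S}
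S^2=\om^2-|v\ra\la r|-|r\ra\la v| .
\end{equation}
If $y=\zeta v+w\in\dom\om$ with $w\perp v$, the quadratic form of \eqref{S} at $y$ equals $\|\om\zeta v\|^2+\|\om w\|^2\ge\frac12\|\om y\|^2$. The vectors $\om y$ are dense, so the positivity hypothesis of Theorem~\ref{MSU} holds with $\varepsilon=\frac12$.

Since $S^2v=\kappa^2v$, we have $S=\kappa\oplus h$ on $\C v\oplus\fh'$, where $\fh'=v^\perp$. The operator $h$ is nonnegative and injective, and it commutes with complex conjugation. The unitary map of Theorem~\ref{MSU} sends $X$ to $\kappa^{-1/2}\phi(v)$, and $Y$ to $\phi(b)$ with $b=h^{-1/2}r$. Assumption~\ref{ass} gives $r\in\dom\om^{-1}\cap\dom\om^{1/2}$, so $b\in\dom h^{-1/2}\cap\dom h$.

From now on we work in this representation:
\[
\Hi=L^2(\R)\otimes\Fo(\fh')\otimes\C^d,\qquad X=x,\quad P=-i\partial_x .
\]
Up to a constant, the Hamiltonian in \eqref{sys} becomes
\begin{equation}\label{rc}
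H(u)=\tfrac12(P^2+\kappa^2X^2)+XF+H_*+u_1X+u_2X^2,
\end{equation}
where
\[
F=\phi(b)+D,\qquad H_*=\dG(h)+\Ha .
\]
Indeed, \eqref{rc} holds on the image of $\dom\Hf$, which is $\dom\dG(S)$, and both sides are essentially self-adjoint there by Lemma~\ref{esa}.

We use Section~\ref{abs} with this $H_*$. It acts trivially on $L^2(\R)$, so its lowest eigenvalue has infinite multiplicity.

\subsubsection{Step 2: The coupling becomes a control.}

All Hamiltonians in this step are quadratic relative to $S$, and the conjugations used preserve their common core $\dom\dG(S)$.

Since $H(0,\pm n)/n\to\pm X^2$, the operator $X^2$ is reversible. Hence $A_1=\frac12P^2+XF+H_*$ is admissible, and so is
\[
e^{isX^2/2}A_1e^{-isX^2/2}-\tfrac{s^2}2X^2=A_1-\tfrac s2(XP+PX).
\]
Dividing by $|s|$ and letting $s\to\pm\infty$ shows that $XP+PX$ is reversible. It generates the dilations, so
\[
A_\lambda=\tfrac1{2\lambda^2}P^2+\lambda XF+H_*
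\]
is admissible for every $\lambda>0$. The limits of $\lambda^2A_\lambda$ as $\lambda\to0$ and of $A_\lambda/\lambda$ as $\lambda\to\infty$ show that $P^2$ and $XF$ are admissible.

The operator $P^2+X^2$ is admissible and has a periodic flow, so it is reversible. Hence $P^2$ is reversible. Rotating the $(X,P)$ plane by $\pi$ shows that $XF$ is reversible too. Subtracting these terms from $A_1$, we conclude that
\begin{equation}\label{tunable}
H_*-cXF\quad\text{is admissible for every }c\in\R .
\end{equation}

Moreover $\cG$ contains $e^{isX^2}$ and the rotations $e^{is(P^2+X^2)}$. So far $u_1$ has not been used. When it is available, $X$ is reversible, and so is $P$ by rotation. Then $\cG$ also contains $e^{isX}$ and $e^{isP}$.

Let $c$ be piecewise constant on $[0,T]$. The Hamiltonians \eqref{tunable} commute with $X$. By \eqref{vh}, their propagator multiplied on the left by $e^{iTH_*}$ has fibre $e^{i\theta_cx^2}W(xk_c)\otimes V_c(x)$, where
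\[
k_c=\int_0^Tc(t)e^{ith}b\,dt .
\]
Here $V_c(x)$ is the value at time $T$ of the solution of
\[
\dot V=ixc(t)D(t)V,\quad V(0)=1,\qquad D(t)=e^{it\Ha}De^{-it\Ha}.
\]
The factor $e^{i\theta_cX^2}$ can be removed, because $\cG\cI\subset\cI$. Thus
\begin{equation}\label{Uc}
e^{iX\phi(k_c)}\,V_c(X)\in\cI .
\end{equation}
By continuity in $c$, this holds for all real $c\in L^1(0,T)$.

\subsubsection{Step 3: Every mode is reached.}

We claim that the real vector space of all $k_c$, with $T$ and $c$ arbitrary, is dense in $\fh'$. Let $k\in\fh'$ satisfy $\re\la e^{ith}b,k\ra=0$ for all $t\ge0$. We must show that $k=0$. The idea is that a classical wave which exerts no force on the oscillator is also a wave of the original field, with $X$ at rest.

To stay within the relevant domains, use the multiplier
\[
m(\lambda)=\frac{i\lambda}{(1+i\lambda)^3}=\int_0^\infty\Big(s-\frac{s^2}2\Big)e^{-s}e^{-is\lambda}\,ds .
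\]
Set $w=h^{-1/2}m(h)k\in\dom h^2$ and $y(t)=\re(e^{-ith}w)$, the real part being taken pointwise in $L^2(\mu)$. Then $\ddot y=-S^2y$ and $\la v,y(t)\ra=0$. For $t\ge0$ we also have
\[
\la r,y(t)\ra=\int_0^\infty\Big(s-\frac{s^2}2\Big)e^{-s}\re\la e^{i(t+s)h}b,k\ra\,ds=0 .
\]
By \eqref{S}, $\ddot y=-\om^2y$ for $t\ge0$. Put $y_0=y(0)\in\dom\om^2$ and $y_1=\dot y(0)\in\dom\om$. For $t\ge0$ it follows that
\[
0=\la v,\dot y(t)\ra=\int\om^{1/2}\big(y_1\cos t\om-\om y_0\sin t\om\big)d\mu
=\re\la\om^{1/2}y_1-i\om^{3/2}y_0,e^{it\om}\ra .
\]
Lemma~\ref{krein} gives $y_0=y_1=0$. Since $y_0=\re w$ and $y_1=h\im w$, we get $w=0$, and therefore $k=0$.

\subsubsection{Step 4: Control of the oscillator and the atom.}

We show that
\begin{equation}\label{anc}
U(L^2(\R)\otimes\C^d)\subset\cG,
\end{equation}
where these operators act as the identity on $\Fo(\fh')$.

Let $\Lambda$ be the finite set of differences of eigenvalues of $\Ha$. Let $\fh_0$ be the complex span of the vectors $1_{\{\nu\}}(h)b$, $\nu\in\Lambda$. For a real trigonometric polynomial $p$ with frequencies in $\Lambda$, put
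\[
D_p=\lim_{T\to\infty}\frac1T\int_0^Tp(t)D(t)\,dt,\qquad
b_p=\lim_{T\to\infty}\frac1T\int_0^Tp(t)e^{ith}b\,dt .
\]
By the spectral theorem the second limit exists in norm and lies in $\fh_0$.

Take $c=p/T$ in \eqref{Uc}. In the time variable $\tau=t/T$, the coefficient in the equation for $V$ is $ixp(T\tau)D(T\tau)$. It converges weakly$^*$ in $L^\infty(0,1)$ to $ixD_p$, so $V_c(x)\to e^{ixD_p}$ for every $x$. Consequently $e^{iX(\phi(b_p)+D_p)}\in\cI$. The maps $\alpha_t$ act on this family by translating $p$, whence
\begin{equation}\label{avg}
e^{iX(\phi(b_p)+D_p)}\in\cG\quad\text{for all }p .
\end{equation}
The choice $p(t)=\sum_{\nu\in\Lambda}e^{i\nu(s-t)}$ gives $D_p=D(s)$. Let $Z_s=i(\phi(b_p)+D(s))$ for this choice.

Use Lemma~\ref{current} with $Q=X$ and $\mathfrak l=i\R\oplus i\phi(\fh_0)\oplus\mathfrak{su}(d)$, the Lie algebra of a Heisenberg group times $SU(d)$. By \eqref{avg}, the space $\mathfrak a=\{A\in\mathfrak l: xA\in\fg\}$ contains every $Z_s$. We claim that it contains an algebra $\fs$ as in Lemma~\ref{gen}.

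\medskip
\emph{Both controls available.} In this case $i\R\subset\mathfrak a$. If $A\in\mathfrak a$, conjugation by $e^{iP}$ gives $(x+1)A\in\fg$, so the constant $A$ lies in $\fg$. Thus $x[A,A']=[A,xA']\in\fg$ for $A,A'\in\mathfrak a$, and $\mathfrak a$ is a Lie algebra.

Let $\mathfrak d$ be the Lie algebra generated by the matrices $iD(s)$. Modulo $i\R$, any iterated bracket of two or more $Z_s$ equals the corresponding bracket of the $iD(s)$. Hence $[\mathfrak d,\mathfrak d]\subset\mathfrak a$.

The space $\mathfrak m=\mathfrak d+\R\,i\Ha$ is a Lie subalgebra of $\mathfrak u(d)$ with $[\mathfrak m,\mathfrak m]\subset\mathfrak d$. As a subalgebra of $\mathfrak u(d)$, it is the sum of its centre and the semisimple algebra $\fs=[\mathfrak m,\mathfrak m]$. By (c) it acts irreducibly. Its centre is then scalar, so $\fs$ acts irreducibly as well. Finally $\fs=[\fs,\fs]\subset[\mathfrak d,\mathfrak d]\subset\mathfrak a$.

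\medskip
\emph{The atom \eqref{two} with $g\Omega\eta\ne0$ and $u_1\equiv0$.} In a suitable basis $\Ha$ is a nonzero multiple of $\sigma_3$, and $D=\beta_3\sigma_3+\beta_1\sigma_1$ with $\beta_1\beta_3\ne0$. For $p=1$ we have $D_p=\beta_3\sigma_3$, and $b_p=0$ because $h$ is injective. So $ix\sigma_3\in\fg$. Bracketing $xZ_s$ repeatedly with $ix\sigma_3$, and varying $s$, gives $ix^n\sigma_1,ix^n\sigma_2\in\fg$ for all $n\ge2$. By Lemma~\ref{current}, $\fs=\mathfrak{su}(2)$ is contained in $\mathfrak a$.

\medskip
In both cases, conjugation by rotations shows that $e^{(\lambda X+\lambda'P)\otimes A}\in\cG$ for all $\lambda,\lambda'\in\R$ and $A\in\fs$. Lemma~\ref{gen} with $\mathfrak k=\C$ proves \eqref{anc}.

\subsubsection{Step 5: Control of the field.}

By \eqref{anc}, $V_c(X)^{-1}\in\cG$. It follows from \eqref{Uc} and $\cG\cI\subset\cI$ that $e^{iX\phi(k_c)}\in\cI$. By Step 3, $\cI$ contains $e^{iX\phi(k)}$ for every $k\in\fh'$. This family is $\alpha$-invariant, so it lies in $\cG$. Using \eqref{anc} again, for every Hermitian matrix $A$ we get
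\[
e^{i\phi(k)A}=e^{iPA}\,e^{iX\phi(k)}\,e^{-iPA}\,e^{-iX\phi(k)}\in\cG .
\]
Multiplication by $e^{i(\lambda X+\lambda'P)A}$ extends this to all $k\in\C v\oplus\fh'$. Lemma~\ref{gen} with $\fs=\mathfrak{su}(d)$ gives $\cG=U(\Hi)$.

Let $\cC$ be complex conjugation. Its only effect on \eqref{rc} and on $H_*$ is to replace $\Ha$ and $D$ by their complex conjugates, which satisfy the same hypotheses. Proposition~\ref{crit}(ii) therefore applies for every $n$, and $\cR=U(\Hi)$. Every self-adjoint operator is now reversible, so $\cR_0=U(\Hi)$ by Lemma~\ref{phase}. This proves (b).

\subsection{Necessity of the conditions}\label{nec}

A common invariant subspace $E$ of $\Ha$ and $D$ gives the invariant subspace $\Fo(\fh)\otimes E$ of \eqref{sys}. It remains to show that (a) implies \eqref{K}. We return to the original representation and prove an estimate that also serves for Theorem~\ref{linear}.

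\begin{lemma}\label{obst}
Let $H(u)=\Hf+\Ha+\phi(1)D_1+\phi(i)D_2+u_1X+u_2X^2$, with $D_1,D_2$ Hermitian. Let $\|k\|^2=2$ and $\gamma(t)=\la k,e^{it\om}\ra$. Assume that $u_2\equiv0$ or that $\im\gamma=0$ on $[0,\infty)$, and that
\[
L=\int_0^\infty\big(\|D_1\|\,|\im\gamma|+\|D_2\|\,|\re\gamma|\big)dt<e^{-1/2}.
\]
Then the system is not approximately controllable.
\end{lemma}

\begin{proof}
For a normalized solution put $q(t)=|\la\psi(t),W(e^{-it\om}k)\psi(t)\ra|$. We claim that $|q(T)-q(0)|\le L$.

On each interval where $u$ is constant, approximate the propagator by Trotter products \cite{Ch}, with step $\tau$, of the flows of $\Hf$, $\Ha$, $\phi(1)D_1$, $\phi(i)D_2$ and $u_1X+u_2X^2$. Write $k_t=e^{-it\om}k$ and use \eqref{weyl}. The flow of $\Hf$ leaves the expectation unchanged if $k_t$ is replaced by $k_{t+\tau}$. The flow of $\Ha$ commutes with $W(k_t)$. The control term multiplies $W(k_t)$ by a phase if $u_2=0$, and commutes with it if $\im\gamma(t)=0$. Finally,
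\[
e^{i\tau\phi(l)D_j}W(k_t)e^{-i\tau\phi(l)D_j}=e^{i\tau\im\la k_t,l\ra D_j}\,W(k_t),
\]
which differs from $W(k_t)$ by at most $\tau\|D_j\||\im\la k_t,l\ra|$ in norm. We have $\im\la k_t,1\ra=\im\gamma(t)$ and $\im\la k_t,i\ra=\re\gamma(t)$. Summing and letting $\tau\to0$ proves the claim.

Start from a state with exactly one boson, in the mode $k$. Then $q(0)=|1-\|k\|^2/2|\,e^{-\|k\|^2/4}=0$. In a state with no bosons, the expectation of $W(k_T)$ equals $e^{-1/2}$ for every $T$. The solution therefore stays at distance at least $(e^{-1/2}-L)/2$ from all such states.
\end{proof}

If \eqref{K} fails, Lemma~\ref{krein} gives $l$ with $\|l\|^2=2$ and $\re\la l,e^{it\om}\ra=0$ for $t\ge0$. Apply Lemma~\ref{obst} with $k=il$, $D_1=D$ and $D_2=0$. Then $\im\gamma=0$ on $[0,\infty)$ and $L=0$, so (a) fails. This completes the proof of Theorem~\ref{main}. \qed

\begin{remark}\label{small}
For $d\mu=\om e^{-\om}d\om$, system \eqref{sys} is not approximately controllable under the constraint $|u_2|\le\delta<\frac12$. Indeed, all the Hamiltonians then have domain $\dom\Hf$, by Theorem~\ref{MSU} and the Kato--Rellich theorem. The Heisenberg operators $X_t$ and $D_t$ satisfy
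\[
X_t=\phi(e^{it\om})-\int_0^tG(t-s)\big(u_1(s)+2u_2(s)X_s+D_s\big)ds ,
\]
where $G(t)=\int\sin t\om\,d\mu=2t(1+t^2)^{-2}$ has integral $1$ over $(0,\infty)$. Apply this identity to an initial state with no bosons and project orthogonally to that state. One finds that the standard deviation of $X$ never exceeds $(2^{-1/2}+\|D\|)/(1-2\delta)$. By Chebyshev's inequality, states obeying such a bound are not dense.
\end{remark}

\section{Proof of Theorem~\ref{linear}}

\subsection{Escaping waves}

If $k$ is an escaping wave with $\|k\|^2=2$, then Lemma~\ref{obst} applies to $e^{-is\om}k$ for large $s$. This proves (a).

Suppose that $J$ has a positive lower bound on an interval $I$, and take $0\neq\chi\in C_c^\infty(I)$. Let $k=\chi/J$ on $I$, except on a Lebesgue null set carrying the singular part of $\mu$, and let $k=0$ elsewhere. Then $k\in\fh$ and $t\mapsto\la k,e^{it\om}\ra$ is a Schwartz function, so $k$ escapes.

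Now let $\mu$ be singular, and suppose that $\gamma(t)=\la k,e^{it\om}\ra$ is integrable on $(0,\infty)$. Being bounded, it is also square integrable there. So it agrees on $(0,\infty)$ with the transform $\int e^{it\om}f(\om)\,d\om$ of some $f\in L^2(\R)$. Since $(1-i\om)^{-1}=\int_0^\infty e^{-s}e^{is\om}ds$, the transform of the finite measure
\[
(1-i\om)^{-1}\big(\bar k\,d\mu-f\,d\om\big)
\]
vanishes for $t>0$. By the theorem of F. and M. Riesz \cite{Koosis}, such a measure is absolutely continuous. Hence $k=0$, which proves (c).

\subsection{Controllability in the absence of escaping waves}

Normalize $\int\om\,d\mu=1$ and put $m_0=\int d\mu$. The Hamiltonians below are quadratic relative to $\om$. For $l\in\dom\om$, the operator $W(l)$ preserves $\dom\Hf$, and
\[
W(l)\Hf W(l)^*=\Hf-\phi(i\om l)+\tfrac12\la l,\om l\ra,\qquad
W(l)\phi(k)W(l)^*=\phi(k)-\im\la l,k\ra .
\]

Large controls show that $X$ is reversible. Up to a constant, the conjugate of $H_{\mathrm{JC}}$ by $e^{isX}$ is $H_{\mathrm{JC}}-sB$, where $B=\phi(i\om)-gm_0\sigma_2$. Hence $B$ is reversible. Up to a constant, the conjugate of $H_{\mathrm{JC}}$ by $e^{isB}$ is
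\[
\rho_s\big[H_{\mathrm{JC}}+s(\phi(\om^2)+g\sigma_1)\big]\rho_s^*,\qquad \rho_s=e^{-isgm_0\sigma_2}.
\]
Divide by $|s|$ and let $s\to\pm\infty$ with $\rho_s$ fixed. This shows that $\phi(\om^2)+g(\cos\theta\,\sigma_1+\sin\theta\,\sigma_3)$ is reversible for every $\theta$. Taking differences and conjugating, all Pauli matrices are reversible. So is $\phi(i\om)$, which forms a canonical pair with $X$. By Lemma~\ref{phase}, $\cR_0=\cR$.

Remove $\frac\Omega2\sigma_3$ from $H_{\mathrm{JC}}$, and average the result with its conjugate by $\sigma_1$ or by $\sigma_2$. This gives the admissible operators $\Hf+g\phi(1)\sigma_1$ and $\Hf-g\phi(i)\sigma_2$. By spin rotations and convex combinations, $\Hf-\phi(c)\sigma$ is admissible for every constant $c\in\C$ with $|c|\le|g|/2$ and every traceless Hermitian $\sigma$ with $\sigma^2=1$.

Take $H_*=\Hf$. Since $\sigma^2=1$, the phase in \eqref{vh} is a scalar, and
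\[
e^{i\phi(k_c)\sigma}\in\cI,\qquad k_c=\int_0^Tc(t)e^{it\om}dt,
\]
for all piecewise constant $c$ with $|c|\le|g|/2$. The vectors $k_c$ form a convex set. For $k\ne0$,
\[
\sup_{T,c}\ \re\la k,k_c\ra=\frac{|g|}2\int_0^\infty|\la k,e^{it\om}\ra|\,dt=\infty,
\]
so this set is dense by the Hahn--Banach theorem. Thus $\cI$ contains the $\alpha$-invariant family of all $e^{i\phi(k)\sigma}$, $k\in\fh$, and Lemma~\ref{gen} gives $\cG=U(\Hi)$.

Complex conjugation commutes with $H_{\mathrm{JC}}+uX$ and with $\Hf$, and $0$ is an eigenvalue of $\Hf$. Proposition~\ref{crit}(ii) with $n=1$ proves (b). \qed

\section*{Appendix: quadratic Hamiltonians on Fock space}

Let $h\ge0$ be an injective self-adjoint one-particle operator. An operator is \emph{quadratic relative to $h$} if it has the form $\lambda\,\dG(h)+Q$. Here $\lambda\in\R$, and $Q$ is a symmetric polynomial of degree at most two, with matrix coefficients, in fields $\phi(k)$ with $k\in\dom h^{-1/2}\cap\dom h$.

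\begin{lemma}\label{esa}
Such an operator is defined on $\dom\dG(h)$ and is essentially self-adjoint on every core of $\dG(h)$.
\end{lemma}

\begin{proof}
Let $N=\dG(h)+1$. For $k,l\in\dom h^{-1/2}$, the standard estimates on creation and annihilation operators give
\[
\|\phi(k)\psi\|\le C\|N^{1/2}\psi\|,\qquad \|\phi(k)\phi(l)\psi\|\le C\|N\psi\| .
\]
So the operator is $N$-bounded. Moreover $i[N,\phi(k)]=\phi(ihk)$, and $hk\in\dom h^{-1/2}$. The first estimate then bounds the commutator form of $N$ and $Q$ by $C\|N^{1/2}\psi\|^2$. These are the hypotheses of Nelson's commutator theorem \cite[Theorem X.37]{RS}.
\end{proof}

We also use the explicit solution for a linear source, which follows from \eqref{weyl}. Let $b\in\dom h^{-1/2}$, $x\in\R$, and let $c:[0,T]\to\C$ be piecewise constant. The propagator $\Upsilon_T$ of $\dG(h)-x\phi(c(t)b)$ satisfies
\begin{equation}\label{vh}
e^{iT\dG(h)}\Upsilon_T=e^{i\theta_cx^2}\,W\Big(x\int_0^Tc(t)e^{ith}b\,dt\Big),
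\end{equation}
with $\theta_c\in\R$ independent of $x$.

Finally, we state the case that we need of a result of Matsuzawa, Sasaki and Usami \cite[Lemmas 2.3, 3.1, 3.3 and Theorems 4.3, 5.3]{MSU}.

\begin{theorem}[\cite{MSU}]\label{MSU}
Let $f_1,\dots,f_n\in\dom\om^{1/2}\cap\dom\om^{-1/2}$ be real, let $\lambda_j\in\R$, and assume that
$1+\sum_j\lambda_j|\om^{-1/2}f_j\ra\la\om^{-1/2}f_j|\ge\varepsilon>0$. Put
\[
S=\Big(\om^2+\sum_j\lambda_j|\om^{1/2}f_j\ra\la\om^{1/2}f_j|\Big)^{1/2}.
\]
Then $S$ is injective and $\dom S^p=\dom\om^p$ for $|p|\le1$. The operator $H=\Hf+\frac12\sum_j\lambda_j\phi(f_j)^2$ is self-adjoint on $\dom\Hf$. There are a unitary operator $U$ on $\Fo(\fh)$ and $E\in\R$ such that
\[
UHU^*=\dG(S)+E,\qquad U\phi(\om^{-1/2}y)U^*=\phi(S^{-1/2}y)
\]
for all real $y\in\dom\om^{-1/2}$.
\end{theorem}

\end{document}
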